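# A Note on Asymptotic Normality of Weighted Least Squares for Misspecified Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model fitted to a nonlinear response estimates the best linear approximation to that response. Long (arXiv:1509.05810) found the limit distribution of weighted least squares for this target when the errors are heteroskedastic and the weights are estimated, and used it to construct adaptive estimators. We give a simpler proof. The error in the weights is written as one inner product, after which its effect on the score is controlled by a single variance calculation. We obtain the full theorem under weaker moment conditions. The same calculation covers both adaptive estimators, with no convergence rate and no Taylor expansion. This also closes a gap: the root $n$ rate claimed for the adaptive weights can fail under the original assumptions, but the estimators still attain the optimal variance.

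## 1. Introduction

Regression weights are often estimated from the data to which they are applied. One must then show that estimating them does not disturb the fit. Long [7] did this for a linear model that only approximates the true regression function. This note gives a shorter route to his results.

Let $(x_i,\sigma_i,m_i,\epsilon_i)$ be i.i.d. copies of $(x,\sigma,m,\epsilon)$. Here $x\in\mathbb R^p$ is a covariate, $\sigma$ is an error scale, $m\in\{1,\dots,M\}$ is a group label, and $\epsilon$ has mean $0$ and variance $1$. The three objects $x$, $(\sigma,m)$ and $\epsilon$ are independent. The responses are
$$y_i=f(x_i)+\sigma_i\epsilon_i .$$
Put
$$B=\mathbb E[xx^T]^{-1},\qquad \beta=B\,\mathbb E[xf(x)],\qquad g(x)=f(x)-x^T\beta,\qquad A=B\,\mathbb E[g^2(x)xx^T]\,B .$$
The target is $\beta$, and its definition gives $\mathbb E[xg(x)]=0$.

The main theorem of [7], Theorem 3.1 there, says that weighted least squares (WLS) is asymptotically normal around $\beta$ whenever the weights have a certain three-term expansion. Its proof estimates four remainder terms. Two further proofs derive the expansion for adaptive weights, which improve on both ordinary least squares (OLS) and standard WLS with weights $\sigma_i^{-2}$. We obtain the theorem and the limit distributions of both adaptive estimators from one short argument.

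Section 2 explains the idea and is not needed for the proofs. Section 3 reviews earlier work and states the results. Section 4 compares the two approaches, and Appendix A contains the proofs.

## 2. Estimated Weights in Misspecified Models

Astronomical measurements usually come with reported uncertainties $\sigma_i$. To allow for additional scatter about a fitted line, one may use weights $\widehat W_{ii}=(\sigma_i^2+\widehat\Delta)^{-1}$, where $\widehat\Delta$ estimates a constant $\Delta\ge 0$ [1]. Write $w_i$ for the limiting weight and $u_i=x_i(y_i-x_i^T\beta)$ for the score. The difficulty is to show that
$$n^{-1/2}\sum_{i=1}^n(\widehat W_{ii}-w_i)\,u_i$$
tends to zero. The triangle inequality is too crude, since weight errors of order $n^{-1/2}$ give only an $O_P(1)$ bound. The approach in [7] is to expand the weights until the remainder can be bounded term by term. This requires a rate for $\widehat\Delta$.

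We use instead the exact identity
$$\frac1{\sigma_i^2+\widehat\Delta}-\frac1{\sigma_i^2+\Delta}=\int_0^\infty\big(\mathbf 1_{t\le\Delta}-\mathbf 1_{t\le\widehat\Delta}\big)\,(\sigma_i^2+t)^{-2}\,dt .$$
The first factor in the integral depends on the whole sample. However, it is small and is the same for every $i$, so it comes out of the sum. The second factor depends only on $\sigma_i$, so what remains is a sum of independent centered terms.

The second moment of such a sum can be bounded without reference to the dimension of the space it lies in. We can therefore give each observation a coordinate of its own, and these extra coordinates absorb the arbitrary remainder allowed in Long's theorem.

## 3. Asymptotic Theory

### 3.1. Problem Setup and Related Literature

For a diagonal weight matrix $\widehat W$, the WLS estimator is
$$\widehat\beta(\widehat W)=\Big(\sum_{i=1}^n\widehat W_{ii}x_ix_i^T\Big)^{-1}\sum_{i=1}^n\widehat W_{ii}x_iy_i .$$
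Each inverse and quotient used to define an estimator below exists with probability tending to one. Otherwise the estimator is given any fixed permissible value. We write $|\cdot|$ for the Euclidean norm and $w$ for $w(\sigma)$.

White [9] studied OLS as an estimator of the best linear approximation. For linear responses, Fuller and Rao [6] treated estimated group weights, and Akritas and Bershady [1] proposed weights of the form $(\sigma_i^2+\widehat\Delta)^{-1}$. Romano and Wolf [8] allow the variance model to be misspecified.

It is standard to compare estimated and limiting weights through the Gram matrix and the score. For example, the two comparisons appear as hypotheses in Proposition 4 of [4], and the work lies in verifying them. For the model above, the only earlier proof we know is that of [7]. The variance formula, the optimal weights and the adaptive estimators below all come from that paper.

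The inequality we use is also known. Andrews [2] used series expansions to prove stochastic equicontinuity without chaining, and this is the closest precedent for our method. The same combination of Cauchy–Schwarz and orthogonality bounds the Rademacher complexity of a kernel class [3, Lemma 22]. Our contribution is to represent all the weights of [7] exactly, remainder included, in a form to which this inequality applies. The proofs use no result from these papers.

### 3.2. Asymptotic Results

Call a weight function $w$ *admissible* if $w>0$ and $\mathbb E[(1+\sigma^2)w^2]<\infty$.

**Assumptions 1 (Weight Matrix).** For an admissible $w$ and a separable real Hilbert space $H$,
$$\widehat W_{ii}=w(\sigma_i)+\langle a_n,\phi_i\rangle,\qquad 1\le i\le n .$$
Each $\phi_i\in H$ is a measurable function of $(i,\sigma_i,m_i)$, and $\|\phi_i\|\le K$ for a constant $K$. The random element $a_n\in H$ may depend on the data in any way, and $\|a_n\|\overset{P}{\to}0$.

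**Assumptions 2 (Moment Conditions).** The matrix $\mathbb E[xx^T]$ is finite and invertible, and $\mathbb E|xf(x)|$, $\mathbb E[g^2(x)|x|^2]$ and $\mathbb E[\sigma^2]$ are finite.

Long assumes that $x_jx_k$, $g(x)$, $\sigma$, $\epsilon$ and $w$ have finite fourth moments, that $\mathbb E[xx^T]$ is invertible, and that $\sigma^2$ is bounded away from zero. By Cauchy–Schwarz, his conditions imply Assumptions 2 and the admissibility of his positive function $w$.

**Theorem 3.1.** *If Assumptions 1 and 2 hold, then*
$$\sqrt n\big(\widehat\beta(\widehat W)-\beta\big)\overset{d}{\to}N(0,\nu(w)),\qquad \nu(w)=\frac{\mathbb E[w^2]A+\mathbb E[\sigma^2w^2]B}{\mathbb E[w]^2}. \tag{3.1}$$

Long's main theorem is a special case.

**Corollary 3.1** ([7, Theorem 3.1], with weaker moment conditions). *Let Assumptions 2 hold and let*
$$\widehat W_{ii}=w(\sigma_i)+n^{-1/2}\delta_{nm_i}h(\sigma_i)+n^{-1}d(\sigma_i,\delta_n). \tag{3.2}$$
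*Suppose that $w$ is admissible, $h$ is bounded, $\sup_\sigma|d(\sigma,\delta_n)|\le\delta_n'$, and $\delta_{n1},\dots,\delta_{nM},\delta_n'$ are $O_P(1)$. Then (3.1) holds.*

Both statements are proved in Section A.1.

### 3.3. Optimal Weights

Fix a linear functional $\Gamma$ on $p\times p$ matrices that is positive on positive definite matrices, such as the trace. By continuity $\Gamma(A)\ge0$. Define
$$\Delta=\Gamma(A)/\Gamma(B),\qquad w_{\min}(\sigma)=(\sigma^2+\Delta)^{-1}.$$

**Theorem 3.2** ([7, Theorem 3.2 and Corollary 3.1]). *Let Assumptions 2 hold and let $\sigma^2$ be bounded away from zero. An admissible $w$ minimizes $\Gamma(\nu(w))$ if and only if it is almost surely a constant multiple of $w_{\min}$. If $A$ is positive definite and $\sigma^2$ is not almost surely constant, then neither $w=1$ nor $w=\sigma^{-2}$ is a minimizer.*

For completeness, Section A.2 gives Long's short argument.

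### 3.4. Known Error Variances

To estimate $w_{\min}$ we start from a pilot estimator $\widetilde\beta$.

**Assumptions 3 (Adaptive Weights).** We have $\widetilde\beta\overset{P}{\to}\beta$, $\mathbb E|x|^4<\infty$, and $\sigma^2\ge\sigma_{\min}^2$ for a constant $\sigma_{\min}>0$.

These conditions also follow from those of [7], where the pilot must be root $n$ consistent. OLS is a valid pilot, by Theorem 3.1 with $w=1$ and $a_n=0$.

Let $r_i=y_i-x_i^T\widetilde\beta$ and $\widehat B=(n^{-1}\sum x_ix_i^T)^{-1}$. When the $\sigma_i$ are observed, set
$$\widehat A=\widehat B\,\frac{\sum\sigma_i^{-4}(r_i^2-\sigma_i^2)x_ix_i^T}{\sum\sigma_i^{-4}}\,\widehat B,\qquad \widehat\Delta=\max\Big(\frac{\Gamma(\widehat A)}{\Gamma(\widehat B)},0\Big),\qquad \widehat W_{ii}=\frac1{\sigma_i^2+\widehat\Delta}. \tag{3.3}$$

**Theorem 3.3.** *If Assumptions 2 and 3 hold, then (3.1) holds for the weights (3.3), with $w=w_{\min}$.*

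The proof is in Section A.3.

### 3.5. Unknown Error Variances

Now suppose $\sigma_i=s_{m_i}$, where the labels $m_i$ are observed, each label has positive probability, and the constants $s_1,\dots,s_M$ are unknown. Set
$$\widehat C_k=\frac{\sum_i\mathbf 1_{m_i=k}\,r_i^2x_ix_i^T}{\sum_i\mathbf 1_{m_i=k}},\qquad \widehat w_k=\frac{\Gamma(\widehat B)}{\Gamma(\widehat B\widehat C_k\widehat B)},\qquad \widehat W_{ii}=\widehat w_{m_i}. \tag{3.4}$$

**Theorem 3.4.** *If Assumptions 2 and 3 hold, then (3.1) holds for the weights (3.4), with $w=w_{\min}$.*

This too is proved in Section A.3. In both settings the new estimator is consistent and can serve as the next pilot, so the theorems cover any fixed number of iterations.

### 3.6. The Original Assumptions

Two points in the formulation of [7] need care.

First, that paper states the independence conditions on $\sigma$ and on $m$ separately. Its proof uses them jointly when it factors $\mathbb E[g(x)xh(\sigma)\mathbf 1_{m=k}]$. We have adopted the joint reading because the theorem is false under the separate one.

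Second, Theorems 3.3 and 3.4 of [7] assert that the adaptive weights have the expansion (3.2). Their proofs apply the central limit theorem to terms containing $g^2(x)xx^T$, whose variance may be infinite under the stated assumptions.

**Proposition 3.1.**

1. *Corollary 3.1 can fail if $\sigma$ and $m$ are each independent of $(x,\epsilon)$ but the pair $(\sigma,m)$ is not.*
2. *There is a model satisfying all the moment and independence conditions of [7] in which, with the OLS pilot, neither (3.3) nor (3.4) has an expansion (3.2) with $w=w_{\min}$.*

Section A.4 gives the examples. The expansion serves in [7] to establish that the adaptive estimators have asymptotic variance $\nu(w_{\min})$. Our Theorems 3.3 and 3.4 show that this conclusion is true under the original assumptions.

## 4. Discussion

Both proofs of the main theorem begin with the normal equations and end with the law of large numbers, the central limit theorem and Slutsky's theorem. They differ in how they treat the estimated weights.

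| Step | Proof in [7] | Proof here |
|---|---|---|
| Main theorem | Four remainder terms, two of them split by group | One inner product and one variance calculation |
| Known variances | Root $n$ rates for $\widehat B$, $\widehat A$ and $\widehat\Delta$, then a second-order expansion | Consistency and an exact identity |
| Unknown variances | Root $n$ rates for $\widehat B$ and each $\widehat C_k$ | Consistency |
| Moments of $x$ | Eight | Two for the main theorem, four for adaptivity |
| Moments of $\epsilon$ | Four | Two |

The argument also shows why misspecification causes no extra difficulty. The residual $y-x^T\beta$ need not be centered given $x$, but the score is centered given $(\sigma,m)$. That is enough for the variance calculation.

## Appendix A. Technical Notes

### A.1. Proof of Theorem 3.1 and Corollary 3.1

Let $u_i=x_i(y_i-x_i^T\beta)=x_i(g(x_i)+\sigma_i\epsilon_i)$. Independence and $\mathbb E[xg(x)]=0$ give
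$$\mathbb E[u\mid\sigma,m]=0,\qquad B\,\mathbb E[uu^T\mid\sigma,m]\,B=A+\sigma^2B. \tag{A.1}$$
In particular, $u$ and $wu$ are centered and square integrable. The normal equations read
$$\Big(\frac1n\sum_i\widehat W_{ii}x_ix_i^T\Big)\sqrt n\big(\widehat\beta(\widehat W)-\beta\big)=\frac1{\sqrt n}\sum_i\widehat W_{ii}u_i. \tag{A.2}$$

Replace $\widehat W_{ii}$ by $w(\sigma_i)$ in the two sums. The matrix on the left changes in norm by at most $K\|a_n\|\,n^{-1}\sum|x_i|^2=o_P(1)$. Coordinate $j$ on the right changes by $\langle a_n,Z_{nj}\rangle$, where $Z_{nj}=n^{-1/2}\sum_iu_{ij}\phi_i$. The terms $u_{ij}\phi_i$ are independent, and they are centered by (A.1). Therefore
$$\mathbb E\|Z_{nj}\|^2=\frac1n\sum_i\mathbb E\big[u_{ij}^2\|\phi_i\|^2\big]\le K^2\,\mathbb E|u|^2 ,$$
and $|\langle a_n,Z_{nj}\rangle|\le\|a_n\|\,\|Z_{nj}\|=o_P(1)$.

After the replacement both sums have i.i.d. terms. Hence the matrix in (A.2) tends in probability to the invertible matrix $\mathbb E[w]B^{-1}$, and the right side tends in distribution to $N(0,\mathbb E[w^2uu^T])$. Slutsky's theorem gives a centered normal limit with covariance $B\,\mathbb E[w^2uu^T]\,B/\mathbb E[w]^2$, which equals $\nu(w)$ by (A.1). ∎

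For the corollary, take $H=\ell^2$ with standard basis $e_1,e_2,\dots$, and put
$$\phi_i=h(\sigma_i)e_{m_i}+e_{M+i},\qquad a_n=n^{-1/2}\sum_{k=1}^M\delta_{nk}e_k+n^{-1}\sum_{i=1}^nd(\sigma_i,\delta_n)e_{M+i}.$$
Then (3.2) says exactly that $\widehat W_{ii}=w(\sigma_i)+\langle a_n,\phi_i\rangle$. Assumptions 1 hold because
$$\|\phi_i\|^2\le1+\sup h^2,\qquad \|a_n\|^2\le n^{-1}\Big(\sum_k\delta_{nk}^2+(\delta_n')^2\Big)\overset{P}{\to}0 . \qquad ∎$$

### A.2. Proof of Theorem 3.2

The weights $1$, $\sigma^{-2}$ and $w_{\min}$ are positive and bounded, hence admissible. For any admissible $w$, Cauchy–Schwarz gives
$$\Gamma(\nu(w))=\Gamma(B)\,\frac{\mathbb E[w^2/w_{\min}]}{\mathbb E[w]^2}\ge\frac{\Gamma(B)}{\mathbb E[w_{\min}]},$$
with equality exactly when $w/w_{\min}$ is almost surely constant. For $w=1$ this ratio is $\sigma^2+\Delta$, and for $w=\sigma^{-2}$ it is $1+\Delta\sigma^{-2}$. If $A$ is positive definite then $\Delta>0$, so neither ratio is constant unless $\sigma^2$ is. ∎

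### A.3. Proof of Theorems 3.3 and 3.4

Let $v=v(\sigma,m)\ge0$ be bounded with $\mathbb E[v]>0$, and write $v_i=v(\sigma_i,m_i)$. Since $r_ix_i=u_i-x_ix_i^T(\widetilde\beta-\beta)$, each entry of $n^{-1}\sum v_ir_i^2x_ix_i^T$ is a quadratic polynomial in $\widetilde\beta-\beta$. Its coefficients are sample means of variables bounded by a multiple of the integrable variable $|u|^2+|x|^4$. As $\widetilde\beta-\beta\overset{P}{\to}0$, this matrix tends in probability to $\mathbb E[vuu^T]$. Using $\widehat B\overset{P}{\to}B$ and (A.1), we get
$$\widehat B\,\frac{\sum v_ir_i^2x_ix_i^T}{\sum v_i}\,\widehat B\ \overset{P}{\to}\ A+\frac{\mathbb E[v\sigma^2]}{\mathbb E[v]}\,B. \tag{A.3}$$

1. **Known variances.** Take $v=\sigma^{-4}$. The term subtracted in $\widehat A$ tends to $(\mathbb E[v\sigma^2]/\mathbb E[v])B$, by the law of large numbers and independence. So $\widehat A\overset{P}{\to}A$ and $\widehat\Delta\overset{P}{\to}\Delta$. In $H=L^2(0,\infty)$ put
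$$\phi_i(t)=(\sigma_i^2+t)^{-2},\qquad a_n=\mathbf 1_{[0,\Delta]}-\mathbf 1_{[0,\widehat\Delta]}.$$
Integration gives
$$\langle a_n,\phi_i\rangle=\widehat W_{ii}-w_{\min}(\sigma_i),\qquad \|\phi_i\|^2=\frac1{3\sigma_i^6}\le\frac1{3\sigma_{\min}^6},\qquad \|a_n\|^2=|\widehat\Delta-\Delta|\overset{P}{\to}0 .$$

2. **Unknown variances.** Take $v=\mathbf 1_{m=k}$. Then (A.3) says $\widehat B\widehat C_k\widehat B\overset{P}{\to}A+s_k^2B$, so $\widehat w_k\overset{P}{\to}w_{\min}(s_k)$. In $H=\mathbb R^M$ put $\phi_i=e_{m_i}$ and $a_n=\big(\widehat w_k-w_{\min}(s_k)\big)_{k\le M}$.

In each case Assumptions 1 hold with $w=w_{\min}$, and Theorem 3.1 applies. ∎

### A.4. Proof of Proposition 3.1

In both examples $p=1$, and $\epsilon$ is standard normal and independent of $(x,\sigma,m)$. A bar denotes a sample mean.

1. Let $x$ and $\tau$ be independent uniform signs, and let $\sigma=(3+\tau)/2$. Set $m=1$ if $x\tau=1$ and $m=2$ otherwise. Each of $\sigma$ and $m$ is independent of $(x,\epsilon)$. Take $f\equiv1$, so that $\beta=0$.

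   In (3.2) take $w=1$, $d=0$, $h(\sigma)=\operatorname{sign}(\sigma-3/2)$ and $\delta_{n1}=-\delta_{n2}=1/2$. Then $\widehat W_{ii}=1+x_i/(2\sqrt n)$, and
$$\sqrt n\,\widehat\beta(\widehat W)=\frac{n^{-1/2}\sum x_iy_i+\bar y/2}{1+\bar x/(2\sqrt n)}\overset{d}{\to}N\big(\tfrac12,\,1+\mathbb E[\sigma^2]\big).$$
   The limit is not centered, so (3.1) fails.

2. Let $\sigma\equiv1$, $M=1$, $\Gamma(c)=c$ and $f(x)=x^2$. Let $x$ be symmetric with $P(|x|>t)=t^{-9}$ for $t\ge1$. Then $\beta=0$, $g(x)=x^2$ and $\mathbb E[g^4(x)]=\mathbb E[x^8]<\infty$, so the conditions of [7] hold. However, $u=x^3+x\epsilon$ satisfies $\mathbb E[u^4]\ge\mathbb E[x^{12}]=\infty$.

   Since $\Delta>0$, both (3.3) and (3.4) give $\widehat W_{11}=\overline{x^2}\big/\overline{r^2x^2}$ with probability tending to one. Moreover,
$$\overline{x^2}=\mathbb E[x^2]+O_P(n^{-1/2}),\qquad \overline{r^2x^2}=\overline{u^2}-2\widetilde\beta\,\overline{ux^2}+\widetilde\beta^2\,\overline{x^4}=\overline{u^2}+O_P(n^{-1/2}).$$
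   An expansion (3.2) would give $\widehat W_{11}=\mathbb E[x^2]/\mathbb E[u^2]+O_P(n^{-1/2})$. Hence $n^{-1/2}\sum\xi_i$ would be tight, where $\xi_i=u_i^2-\mathbb E[u^2]$.

   Tightness forces a finite variance, by the classical converse to the central limit theorem (see [5, Section 10.1]). We include the usual argument. Let $\psi$ be the characteristic function of $\xi_1$. Tightness gives a $t>0$ with $|\psi(t/\sqrt n)|^{2n}\ge1/2$ for all $n$. Since $1-z\le-\log z$,
$$n\,\mathbb E\big[1-\cos\big(t(\xi_1-\xi_2)/\sqrt n\big)\big]=n\big(1-|\psi(t/\sqrt n)|^2\big)\le\log2 .$$
   Fatou's lemma gives $\mathbb E[(\xi_1-\xi_2)^2]<\infty$, and independence then gives $\mathbb E[\xi_1^2]<\infty$. This contradicts $\mathbb E[u^4]=\infty$. ∎
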